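# The Robust Flip-Flop Can Cycle: A Sharp Step Size Threshold for Kronecker Product Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Flip-Flop of Soloveychik and Trushin computes Tyler's estimator under a Kronecker product constraint by updating both factors at once. We show that, contrary to their convergence claim, it can be attracted to a cycle of period three, although the estimator is unique and the number of samples is arbitrarily large. We then determine how much of the claim can be saved. Suppose that each of $d\ge2$ factors moves a fraction $\theta\in(0,1]$ of the geodesic towards its update. The scheme converges in all dimensions, from all starting points and for all data with a unique estimator if and only if $\theta\le1/d$, whereas local convergence holds up to $\theta=2/d$. The counterexamples require large dimensions. They occur almost surely in large samples from suitable Gaussian mixtures.

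## 1. Introduction

Measurements in array processing, imaging and genomics often come as matrices or tensors. Their covariance is commonly modeled as a Kronecker Product (KP) with one factor for each axis. For Gaussian data the factors are fitted by the Flip-Flop algorithm (Dutilleul, 1999). For heavy-tailed data one minimizes instead the objective of Tyler (1987), which remains geodesically convex under the KP constraint (Wiesel, 2012).

Soloveychik and Trushin (2016) solve the robust program by the Robust Flip-Flop (RFF). It reweights the samples and then recomputes both factors from the previous pair. Item 3 of their Theorem 2 asserts that, for $n>\max[p/q,q/p]$ continuously distributed $p\times q$ samples, the RFF almost surely converges to the minimizer from every starting point.

There are good reasons to expect this whenever the minimizer is unique. In the Gaussian case the simultaneous update splits into two alternating minimizations. In the robust case, as we prove below, a unique minimizer is always locally attracting and there is never a cycle of period two.

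Nevertheless, the assertion fails in large dimensions, and no number of samples repairs it. Halving the step does repair it, and our main result is that no larger step does. For $d$ factors the threshold is $1/d$. The construction also shows that the classical exponent $1/d$ of generalized iterative scaling cannot be increased by any amount for conditional log-linear models with $d\ge2$ active features.

Section 2 defines the iteration and Section 3 reviews earlier work. Section 4 states the results and presents the cycle of period three. Sections 5 and 6 contain the proofs.

### 1.1 Notations

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean or Frobenius scalar product and norm, and $|P|$ for the determinant. A tensor $z\in\mathbb R^{p_1}\otimes\dots\otimes\mathbb R^{p_d}$ flattened along axis $a$ is a matrix $Z_a$ with $p_a$ rows. A $p_a\times p_a$ matrix also acts on tensors along axis $a$. The symbol $\mathbb E$ denotes the average over the samples, or the expectation when they are replaced by a distribution. A cycle of period $N$ is *attracting* if the derivative of the $N$-th iterate at its points has spectral radius less than one.

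## 2. Robust Setting and Problem Formulation

Let $d\ge2$ and $p_1,\dots,p_d\ge2$, and let $x_1,\dots,x_n$ be nonzero tensors. The mean is known to be zero. Let $\mathcal M$ be the set of tuples $P=(P_1,\dots,P_d)$ of positive definite matrices, each taken up to a positive scalar. The estimator minimizes over $\mathcal M$ the function

$$f(P)=\sum_{a=1}^d\frac{\ln|P_a|}{p_a}+\mathbb E\ln\big(x,(P_1\otimes\dots\otimes P_d)^{-1}x\big).$$

Given $P$, let $z$ be the whitened sample $(\bigotimes_aP_a^{-1/2})x$, rescaled to unit norm. Put

$$R_a=p_a\,\mathbb E\,Z_aZ_a^\top,\qquad \widetilde P_a=P_a^{1/2}R_aP_a^{1/2},$$

so that $\operatorname{Tr}R_a=p_a$. For $0<\theta\le1$ we study the map

$$T_\theta:\quad P_a\mapsto P_a^{1/2}R_a^{\theta}P_a^{1/2},\qquad a=1,\dots,d. \tag{1}$$

It moves each $P_a$ a fraction $\theta$ of the geodesic to $\widetilde P_a$. For $d=2$ and $\theta=1$ it is the RFF:

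$$P\mapsto p\,\mathbb E\frac{XQ^{-1}X^\top}{\operatorname{Tr}(P^{-1}XQ^{-1}X^\top)},\qquad Q\mapsto q\,\mathbb E\frac{X^\top P^{-1}X}{\operatorname{Tr}(P^{-1}XQ^{-1}X^\top)}.$$

Scalar factors and the normalization of the iterates play no role on $\mathcal M$. The map $T_\theta$ is equivariant under $x\mapsto(\bigotimes_a g_a)x$, $P_a\mapsto g_aP_ag_a^\top$, for invertible $g_a$.

## 3. Convergence: State of the Art

- **Gaussian and unstructured estimators.** The Gaussian existence and uniqueness thresholds are known exactly (Drton et al., 2021; Derksen and Makam, 2021; Derksen et al., 2022). Convergence rates under sampling assumptions are available for the Gaussian Flip-Flop (Franks et al., 2021) and for Tyler's unstructured iteration (Franks and Moitra, 2020).

- **Robust KP estimators.** Sun et al. (2016) and Llosa-Vite and Maitra (2022) update one factor at a time. Yi and Tyler (2026) treat the KP constraint within a general reweighting framework. Our counterexamples concern the simultaneous map (1) and do not apply to schemes that decrease $f$ at every step.

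- **Step sizes.** On diagonal matrices, (1) with $\theta=1/d$ corresponds to the conditional form of the generalized iterative scaling of Darroch and Ratcliff (1972). Our descent proof adapts theirs. Salakhutdinov and Roweis (2003) discuss the local convergence of such methods when the step is lengthened by a factor below two. For over-relaxed Sinkhorn iterations, global guarantees use safeguards or data-dependent step ranges (Thibault et al., 2021; Lehmann et al., 2022).

We know of no earlier cycle of the RFF on data with a unique estimator, and of no result locating the global threshold between $1/d$ and $2/d$.

## 4. Main Results and Arguments

### 4.1 The Main Statements

**Theorem 1.** *Assume that $f$ has a unique minimizer in $\mathcal M$. Then $T_\theta$ maps $\mathcal M$ to itself, and*

1. *if $\theta\le1/d$, its iterates converge to the minimizer from every starting point;*
2. *if $\theta\le2/d$, the minimizer is an attracting fixed point;*
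3. *if $d=2$ and $\theta=1$, there is no cycle of minimal period two.*

**Theorem 2.** *Let $d\ge2$ and $1/d<\theta\le1$. There are integers $N\ge3$ and $p_0$ such that, for all $p_1,\dots,p_d\ge p_0$, some finite mixture $\nu$ of nondegenerate Gaussian distributions has the following property. For independent samples from $\nu$, almost surely for all sufficiently large $n$,*

1. *$f$ has a unique minimizer;*
2. *the iterates of $T_\theta$, started at or near $(I,\dots,I)$, converge to an attracting cycle of minimal period $N$.*

*For the RFF, that is, for $d=2$ and $\theta=1$, one can take $N=3$.*

Thus the threshold $1/d$ is sharp, and three is the shortest possible period for the RFF.

**Remark 1.** The density of $\nu$ is positive everywhere. Hence in these dimensions, for every large $n$, the failure has positive probability under any everywhere positive density, including the matrix normal one.

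### 4.2 Sketch of the Proof

We choose data for which (1) preserves block scalar matrices and contracts the directions normal to them. The relative block sizes and the magnitudes of the data are powers of a large number $M$. As $M\to\infty$, sums turn into maxima of exponents and the iteration becomes piecewise affine. This is the standard tropical limit (Litvinov, 2007). It then suffices to design a stable periodic orbit of the limit. The design was guided by symmetric threshold networks, where updating groups of variables in turn can create long cycles (Goles and Montealegre, 2014).

The next definition lists what such an orbit must satisfy. Put $\lambda=1/\theta$.

**Definition 1.** A *schedule* has finitely many sample classes $i$ and coordinate classes $k$. They carry $N$-periodic real sequences $w_i(t)$ and $\xi_k(t)$. Each coordinate class also has a real level $u_k$ and a *capacity*

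$$b_k(t)=u_k-\lambda\big(\xi_k(t+1)-\xi_k(t)\big). \tag{2}$$

We adjoin a ground class $\circ$ of each kind, with $w_\circ=\xi_\circ=0$. Finally, there are finitely many *entries* $e=(i,k,l)$, each with a constant $\gamma_e$ and a *load*

$$\ell_e(t)=\gamma_e+w_i(t)+\xi_k(t)+(d-1)\xi_l(t).$$

At every time $t$ we require the following.

- **(S1)** For each entry $e=(i,k,l)$, we have $\ell_e\le0$ if $i\ne\circ$, $\ \ell_e\le b_k$ if $k\ne\circ$, and $\ell_e<b_l$ if $l\notin\{\circ,k\}$.
- **(S2)** For each $i\ne\circ$, exactly one entry with first index $i$ has load $0$, and it has the form $(i,k,k)$. We call it *leading*.
- **(S3)** For each $k\ne\circ$, some entry with second index $k$ has load $b_k$. We call such entries *tight* for $k$. Either there is only one, or all of them are leading.

Here $\xi_k$ is the logarithm of an inverse variance, $w_i$ is the logarithm of a sample weight, and (2) is the update rule.

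Perturb $\xi_k$ along axis $a$ by $\delta^a_k$, with $\delta^a_\circ=0$. Put $\omega_\circ=0$, and $\omega_i=-\sum_a\delta^a_k$ when $(i,k,k)$ is leading. The linearized update is

$$\delta_k^a\mapsto\delta^a_k-\theta\Big(\omega_i+\delta^a_k+\sum_{a'\ne a}\delta^{a'}_l\Big),\qquad (i,k,l)\text{ tight for }k. \tag{3}$$

The bracket vanishes for a leading entry, so (3) is well defined. The schedule is *stable* if the product of these maps over one period has spectral radius less than one. Section 6 turns every stable schedule into data.

### 4.3 The $d=2$, $\theta=1$ Case Study

Take $N=3$ and index both kinds of classes by $\mathbb Z_3$. At the times $t=k,k+1,k+2$, let $\xi_k$ equal $0,-6,-7$ and let $w_k$ equal $0,-4,-8$. Set $u_k=-2$. At these three times $b_k$ equals $4,-1,-9$, and $b_{k+1}$ equals $-9,4,-1$. For each $k$ use six entries.

| entry | $\gamma_e$ | $\ell_e(k)$ | $\ell_e(k+1)$ | $\ell_e(k+2)$ |
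|---|---|---|---|---|
| $(\circ,k,k)$ | 4 | **4** | −8 | −10 |
| $(k+1,k,k+1)$ | 5 | −10 | **−1** | −12 |
| $(\circ,k,\circ)$ | −2 | −2 | −8 | **−9** |
| $(k,\circ,\circ)$ | 0 | **0** | −4 | −8 |
| $(k-1,k,k)$ | 4 | **0** | −16 | −10 |
| $(k+1,k,k)$ | 8 | **0** | −4 | −10 |

The bold loads are tight in the first three rows and leading in the last three. All other inequalities in (S1) are strict, so this is a schedule.

Every tight entry has $\omega_i=0$. For $\{a,a'\}=\{1,2\}$, formula (3) therefore gives

$$\delta^a_k(k)=0,\qquad\delta_k^a(k+1)=-\delta_k^{a'}(k),\qquad\delta_k^a(k+2)=-\delta^{a'}_{k+1}(k+1).$$

Every perturbation vanishes after two steps, so the schedule is stable.

### 4.4 Remarks

The dimensions produced by the proof are very large, and we have not optimized them. We do not decide whether the RFF can cycle in small dimensions. The distribution $\nu$ is specially designed, and Remark 1 gives no useful lower bound on the failure probability for elliptical data.

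## 5. Proof of Theorem 1

The geodesics through $P$ are $P_a(t)=P_a^{1/2}e^{tU_a}P_a^{1/2}$, with $U_a$ symmetric and traceless. We use the metric $\sum_a\|U_a\|^2/p_a$. Let $L=\sum_aU_a$, acting on tensors. Then

$$f(P(t))=f(P)+\mathbb E\ln(z,e^{-tL}z). \tag{4}$$

This function is convex and analytic in $t$. The gradient of $f$ is $(I-R_a)_a$, and its Hessian is the quadratic form

$$\mathcal H(U)=\mathbb E\big[\|Lz\|^2-(z,Lz)^2\big].$$

**Lemma 1.** *If the minimizer is unique, the sublevel sets of $f$ are compact. Moreover, at any $P$, if every whitened sample is an eigenvector of $L$, then all $U_a$ vanish. This also holds for $d=1$.*

*Proof.* The first claim follows the argument of Soloveychik and Trushin (2016). On the unit sphere around the minimizer, $f$ exceeds its minimum by a positive constant. By convexity it grows at least linearly outside that sphere. If all whitened samples are eigenvectors of $L$, then (4) is affine on $\mathbb R$. This contradicts compactness unless $U=0$. ∎

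If $R_av=0$ for some $v\ne0$, then $vv^\top$, acting along axis $a$, annihilates every $z$. Its traceless part contradicts Lemma 1. Thus $R_a$ is invertible, and $T_\theta$ is a smooth map of $\mathcal M$ to itself.

**Item 1.** Expand $z$ in a product of eigenbases of the $R_a$. The averaged squared coordinates form a probability distribution. Its $a$-th marginal consists of the eigenvalues of $R_a/p_a$. Since $0\le1-d\theta<1$, the inequalities of Hölder and Jensen give

$$\mathbb E\Big(z,\bigotimes_aR_a^{-\theta}z\Big)\le\prod_a\Big(\frac{\operatorname{Tr}R_a^{1-d\theta}}{p_a}\Big)^{1/d}\le1.$$

By concavity of the logarithm,

$$f(T_\theta P)-f(P)\le\theta\sum_a\frac{\ln|R_a|}{p_a}\le0.$$

The last inequality is strict unless all $R_a=I$. The iterates therefore stay in a compact set, and every limit point has zero gradient. By convexity it is the minimizer.

**Item 2.** At the minimizer $R_a=I$, so to first order (1) is a gradient step of length $\theta$. Its derivative is $I-\theta\mathcal H$. Lemma 1 shows that $\mathcal H$ is positive definite. Also,

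$$\mathcal H(U)\le\mathbb E\Big\|\sum_aU_az\Big\|^2\le d\sum_a\frac{\|U_a\|^2}{p_a}.$$

Equality forces $(U_a-U_{a'})z=0$ for all samples and all $a\ne a'$, and then $U=0$ by Lemma 1. Hence the eigenvalues of $\mathcal H$ lie in $(0,d)$, and those of $I-\theta\mathcal H$ lie in $(-1,1)$.

**Item 3.** By equivariance, suppose that $(I,I)\mapsto(R,S)\mapsto(I,I)$. Normalize $\|X\|=1$, so that $R=p\,\mathbb EXX^\top$ and $S=q\,\mathbb EX^\top X$. Put $D=(R^{-1}X,XS^{-1})>0$. The second step means that, for some $\alpha,\beta>0$,

$$p\,\mathbb E\frac{XS^{-1}X^\top}{D}=\alpha I,\qquad q\,\mathbb E\frac{X^\top R^{-1}X}{D}=\beta I.$$

Taking scalar products with $R^{-1}$ and $S^{-1}$ gives

$$\frac1\alpha=\frac{\operatorname{Tr}R^{-1}}p=\mathbb E\|R^{-1}X\|^2,\qquad\frac1\beta=\mathbb E\|XS^{-1}\|^2.$$

Taking them with $R$ and $S$ gives

$$\alpha=\mathbb E\frac{\|R^{1/2}XS^{-1/2}\|^2}D,\qquad\beta=\mathbb E\frac{\|R^{-1/2}XS^{1/2}\|^2}D.$$

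The two matrices in the last display have scalar product $1$. Three applications of the Cauchy–Schwarz inequality yield

$$\sqrt{\alpha\beta}\ \ge\ \mathbb E\frac1D\ \ge\ \frac1{\mathbb ED}\ \ge\ \sqrt{\alpha\beta}.$$

Equality in the last step makes $R^{-1}X$ proportional to $XS^{-1}$. Every sample is thus an eigenvector of $R^{-1}\otimes S$, and hence of its logarithm. By Lemma 1, $R$ and $S$ are scalar, so the orbit is a fixed point. ∎

## 6. Proof of Theorem 2

### 6.1 A Schedule for Every $\theta>1/d$

**Lemma 2.** *If $1/d<\theta\le1$, there is a stable schedule for which $(\xi_k(t))_k$ has minimal period $N\ge3$.*

In this schedule each sample weight decays slowly and then recovers at an increasing speed. The abrupt end of the recovery is used to hold one coordinate class down and release it suddenly. Since $d\theta>1$, the released class overshoots, and the overshoot drives the decay of the other weights.

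*Proof.* **Parameters.** We have $1\le\lambda<d$. Fix $c\in(\lambda/d,1)$ and define

$$h(0)=0,\quad h(1)=1,\quad h(j+1)=(1+c/j)h(j),\quad s_j=h(j)/j\qquad(j\ge1).$$

Then $h(j)\to\infty$, the $s_j$ decrease strictly to zero, and $h(j+1)-h(j)=cs_j$. In particular, $h$ is concave. Choose $A>0$ with

$$A<1-\lambda/d,\qquad(1+2\lambda)A<1/2. \tag{5}$$

Then choose $m$ so large that $H=h(m)$ and $\kappa=2s_m/3$ satisfy

$$H\ge3,\qquad\kappa\le A,\qquad\lambda(\kappa+A)<dA. \tag{6}$$

Finally, $\varepsilon>0$ will be small and $N$ large. Below, $o(1)$ tends to zero as $\varepsilon\to0$ and $N\to\infty$, uniformly in all time indices.

**Profiles.** We define the following $N$-periodic sequences.

- Let $W(-j)=-h(j)$ for $0\le j\le m$, and $W(t)=-Ht/(N-m)$ for $0\le t\le N-m$.

- For $1\le j<m$, put
$$\sigma_j=\frac{h(j)-(d\theta-1)\varepsilon}{dj}=\frac{s_j}{d}+o(1).$$
Let $F_j(0)=0$ and $F_j(t)=-\theta\varepsilon-\sigma_jt$ for $1\le t\le j+1$. Let $F_j$ be affine on $[j+1,N]$. Its level is $-\varepsilon-\lambda\sigma_j$. By (2), its capacity $B_j$ is $0$ at $t=0$ and $-\varepsilon$ on $[1,j]$. On $[j+1,N-1]$ the capacity takes its minimal value $-\lambda s_j/d+o(1)$.

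- Let $G(0)=0$ and $G(t)=-\theta\varepsilon-\kappa t$ for $1\le t\le m$, so that $G(m)=-2H/3+o(1)$. Let $G$ be affine on $[m,N-1]$, with $G(N-1)=-A$. Its level is $-\varepsilon-\lambda\kappa$. Its capacity $B_*$ is $0$ at $t=0$ and $-\varepsilon$ on $[1,m-1]$, and
$$-\lambda(\kappa+A)+o(1)\le B_*(t)\le-\varepsilon\qquad(t\ne0). \tag{7}$$

The sample classes are the $N$ time shifts of $W$. The coordinate classes are all time shifts of the $F_j$ and of $G$. We list five families of entries by their loads, which identify the classes involved. Every entry is included together with all its time shifts.

**Family 1.** Take an entry $(i,\circ,\circ)$ with load $W(t)$. It is leading at phase $0$ of $W$ and negative otherwise.

**Family 2.** For $1\le r\le j<m$, take an entry of the form $(i,k,k)$ with load

$$\ell(t)=-\varepsilon+W(t-r)+d\big(F_j(t)-F_j(r)\big).$$

It is tight at $t=r$. At the other times in $[1,j]$ we have $\ell<-\varepsilon$. This is clear for $t>r$, and for $t<r$ it follows from $h(r-t)\ge(r-t)s_j>d\sigma_j(r-t)$. Next,

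$$\ell(0)=-r(s_r-s_j)+(d\theta-1)(1-r/j)\varepsilon.$$

For $r<j$ this is negative. For $r=j$ it is zero, so the entry is then both tight and leading, at phase $-j$ of $W$.

It remains to treat $[j+1,N-1]$. We have $\ell(j+1)\le-s_j+o(1)$. For $r-m\le t\le-1$,

$$\ell(t)\le-h(r+1)+rs_j+o(1)\le-cs_j+o(1).$$

Since $\ell$ is affine on $[j+1,N+r-m]$, the last bound holds on all of $[j+1,N-1]$. It is strictly below $B_j$ because $c>\lambda/d$.

**Family 3.** For $1\le j<m$ and $j+1\le r\le N-1$, take an entry of the form $(i,k,\circ)$ with load

$$\ell(r+\tau)=B_j(r)+W(\tau)+F_j(r+\tau)-F_j(r).$$

It is tight at $\tau=0$. We show that otherwise $\ell<B_j(r)=\min B_j<0$.

The total fall of $F_j$ is $(j+1)s_j/d+o(1)\le h(j)+o(1)<H$. Its increments are therefore smaller than $H/(N-m)$, which settles $1\le\tau\le N-m$. For $1\le\tau\le m$,

$$F_j(r-\tau)-F_j(r)\le\min[\tau,j+1]\,s_j/d+o(1)<h(\tau).$$

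Indeed, the main term is at most $h(\tau)/2$ if $\tau\le j$, and at most $h(j)$ if $\tau>j$. This settles the negative lags.

**Family 4.** For $1\le r\le N-m$, take an entry of the form $(i,k,k)$ with load

$$\ell(t)=W(r+t)-W(r)+d\,G(t).$$

At $t=0$ it is tight and leading, at phase $r$ of $W$.

For $1\le t<m$ we have $W(r+t)-W(r)\le H-h(m-t)\le ts_m$. Since $d\kappa>s_m$ and $d\theta>1$, this gives $\ell(t)<-\varepsilon=B_*(t)$.

The remaining times are $t=-\tau$ with $1\le\tau\le N-m$. The increments of $W$ are at least $-H/(N-m)$, so

$$\ell(-\tau)\le\frac{H\tau}N-dA-d\Big(\frac{2H}3-A\Big)\frac\tau N+o(1)\le-dA+o(1).$$

Here we used $d\ge2$ and $A\le H/6$. By (6) and (7), this is strictly below $B_*$.

**Family 5.** For $1\le r\le N-1$, take an entry $(i,k,l)$, where $k$ has profile $G$ and $l$ has a shift of $F_1$, with load

$$\ell(r+\tau)=B_*(r)+W(\tau)+G(r+\tau)-G(r)+(d-1)F_1(\tau).$$

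At $\tau=0$ it is tight for $k$, and $\ell<0=B_1(0)$. For $1\le\tau<N$ we have $G(r+\tau)-G(r)\le A+2H\tau/(3N)+o(1)$. Using $(d-1)/d\ge1/2$, we obtain

$$\begin{aligned}
\ell(r+1)&\le-\tfrac12+A+o(1),\\
\ell(r+\tau)&\le-1+A-(H/3-1)\tau/N+o(1)\le-1+A+o(1)&&(2\le\tau\le N-m),\\
\ell(r-\tau)&\le-h(\tau)+\kappa\tau+o(1)\le-1+A+o(1)&&(1\le\tau\le m).
\end{aligned}$$

In the last line, $h(\tau)-\kappa\tau$ is concave, with endpoint values $1-\kappa$ and $H/3$. By (5)–(7), all three bounds are strictly below $\min B_*$. They are also strictly below the capacity of $l$, which is $-\varepsilon$ at lag $1$ and $-\lambda/d+o(1)$ at the other nonzero lags.

**The conditions.** These estimates prove (S1). Families 1, 2 and 4 supply exactly one leading entry at each phase of $W$, which proves (S2). At each nonzero phase of $F_j$ or $G$ there is exactly one tight entry, from Family 2, 3 or 5. At phase $0$ all tight entries are leading. This proves (S3).

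**Stability.** A tight entry that is not leading uses a sample class at phase $0$. The leading entry of that class is $(i,\circ,\circ)$, so $\omega_i=0$.

Consider the vector $(\delta^a_k)_a$ of a class with profile $F_j$. Over one period, (3) multiplies it once by $I$, $j$ times by $I-\theta\mathbf 1\mathbf 1^\top$, and $N-j-1$ times by $1-\theta$. The product has norm at most $d^m(1-\theta)^{N-m}$, which is less than one for large $N$.

The vector of a class with profile $G$ is multiplied by $(1-\theta)^{N-1}$, and receives additional terms only from classes with profile $F_1$. The period map is therefore block triangular, with spectral radius less than one.

Finally, $G$ vanishes only once per period, so the minimal period is $N$. ∎

### 6.2 From Schedules to Arrays

We use a standard persistence property. Near a point of an attracting cycle, the $N$-th iterate is a strict contraction of a small ball in a suitable norm. The same is true for every map that is sufficiently $C^1$-close along the cycle. Such a map has a nearby attracting cycle of the same minimal period, and its basin contains that ball.

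Let $C_{ik_1\dots k_d}$ be a nonnegative array with no zero slice. Let $\pi$ and $\alpha^1,\dots,\alpha^d$ be positive probability vectors. Given positive vectors $y^1,\dots,y^d$, each taken up to scale, define the masses

$$\mu_{ik_1\dots k_d}=\pi_i\frac{C_{ik_1\dots k_d}\prod_ay^a_{k_a}}{\sum_{l_1,\dots,l_d}C_{il_1\dots l_d}\prod_ay^a_{l_a}}.$$

Let $\mu^a_k$ be the total mass of the cells with $k_a=k$, and consider the map

$$y^a_k\mapsto y^a_k\,(\alpha^a_k/\mu^a_k)^\theta. \tag{8}$$

**Lemma 3.** *Given a stable schedule of minimal period $N$, there are $C$, $\pi$ and $\alpha^a$ for which (8) has an attracting cycle of minimal period $N$.*

*Proof.* Choose $\Lambda>0$ larger than all loads and levels, and add the entry $(\circ,\circ,\circ)$ with constant $\Lambda$. Each entry $e=(i,k,l)$ contributes $M^{\gamma_e}$ to every cell $(i,k_1,\dots,k_d)$ in which $(k_1,\dots,k_d)$ is a rearrangement of $(k,l,\dots,l)$. Take $\pi_i\propto1$ and $\alpha^a_k\propto M^{u_k}$ for the ordinary classes, and $\pi_\circ\propto M^\Lambda$ and $\alpha_\circ^a\propto M^\Lambda$ for the ground classes.

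Normalize $y^a_\circ=1$ and write $\log_My^a_k=\xi_k(t)+\delta^a_k$. All limits below are taken as $M\to\infty$, in $C^1$, on a small fixed neighborhood of $\delta=0$.

By (S1), (S2) and the choice of $\Lambda$, each denominator has a single dominant term. Hence, for the cell of $e$ with $k$ in position $a$,

$$\log_M\mu\ \to\ \ell_e(t)-\Lambda+\omega_i+\delta_k^a+\sum_{a'\ne a}\delta_l^{a'}.$$

For $k\ne\circ$, the sum $\mu^a_k$ is dominated by the tight entries, by (S1). By (S3), these have one common affine limit. The gradient of $\log_M\mu^a_k$ is a convex combination of the gradients for the individual cells, with vanishing weight on the cells that are not tight. So $\log_M\mu^a_k$ has that same limit.

The sum $\mu^a_\circ$ is dominated by the added entry, so $\log_M\mu^a_\circ\to0$. Also $\log_M\alpha^a_k\to u_k-\Lambda$ and $\log_M\alpha^a_\circ\to0$.

By (2), the map (8) therefore converges to the affine map that sends $\xi(t)$ to $\xi(t+1)$ and has linear part (3). Stability and persistence give the claim for large $M$. ∎

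**Corollary 1.** *For every $d\ge2$ and $1/d<\theta\le1$, the iterative scaling (8) has an attracting cycle of period at least three for some strictly positive array and positive target marginals.*

*Proof.* Apply Lemmas 2 and 3, and add a small positive constant to $C$. ∎

### 6.3 From Arrays to Tensors

Fix the array of Lemma 3. For large $p_a$, divide the coordinates of axis $a$ into blocks of sizes $p_{a,k}\ge2$, with $p_{a,k}/p_a$ close to $\alpha^a_k$. By persistence we may assume that $\alpha^a_k=p_{a,k}/p_a$. This determines $p_0$.

Define a finitely supported distribution $\nu_0$ as follows. Draw a class $i$ with probability $\pi_i$. Then fill each block $(k_1,\dots,k_d)$ of the tensor with the numbers

$$\pm\Big(C_{ik_1\dots k_d}\Big/\prod_ap_{a,k_a}\Big)^{1/2},$$

using independent fair signs.

**Lemma 4.** *Under $\nu_0$, the map $T_\theta$ has an attracting cycle of minimal period $N$ in $\mathcal M$.*

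*Proof.* Suppose that $P_a^{-1}$ is block scalar, equal to $y^a_kI$ on block $k$. Then $R_a$ is block scalar with values $\mu_k^a/\alpha_k^a$. So block scalar tuples form an invariant submanifold, on which $T_\theta$ is (8). It remains to show that the derivative contracts the normal directions.

Work in whitened coordinates at a point of this submanifold. A normal vector is a tuple of symmetric matrices $U_a$ with zero trace on every diagonal block. The derivative of $\widetilde P_a$ in this direction is

$$V_a=p_a\,\mathbb E\Big[(z,Lz)Z_aZ_a^\top-Z_a\Big(\sum_{a'\ne a}U_{a'}\Big)Z_a^\top\Big].$$

Given the class $i$, the entries of $Z_a$ are $\pm\sqrt{v_{i,j,\beta}}$, where $j$ is the row and $\beta$ is the column. The numbers $v_{i,j,\beta}$ are constant on blocks and sum to one. Each block has at least four entries, so $v_{i,j,\beta}\le1/4$.

The second term of $V_a$ vanishes, by independence of the signs and the trace condition. The trace condition also removes the diagonals of the $U_{a'}$ from $(z,Lz)$. What remains of $(z,Lz)$ is a combination of products of two entries of $z$ whose positions differ along exactly one axis. Products belonging to distinct pairs are uncorrelated. Hence $V_a$ has zero diagonal, and for $j\ne j'$,

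$$(V_a)_{jj'}=2p_a(U_a)_{jj'}\sum_{i,\beta}\pi_i\,v_{i,j,\beta}\,v_{i,j',\beta}.$$

From $vv'\le\frac14\sqrt{vv'}$ and the Cauchy–Schwarz inequality we get

$$|(V_a)_{jj'}|\le\tfrac12|(U_a)_{jj'}|\sqrt{(R_a)_{jj}(R_a)_{j'j'}},$$

and therefore $\|R_a^{-1/2}V_aR_a^{-1/2}\|\le\frac12\|U_a\|$.

The Riemannian distance between two geodesics of positive definite matrices is a convex function of their common parameter (Bhatia, 2007, Section 6.1). Apply this to the geodesic from $P_a$ to $\widetilde P_a$ and its perturbation. The variation of the point at parameter $\theta$ has length at most

$$(1-\theta)\|U_a\|+\tfrac\theta2\|U_a\|=(1-\theta/2)\|U_a\|.$$

The derivative of $T_\theta^N$ is thus block triangular. Its tangential block has spectral radius less than one by Lemma 3, and its normal block has norm at most $(1-\theta/2)^N$. ∎

### 6.4 Continuous Distributions

*Proof of Theorem 2.* Start from the schedule of Lemma 2, or from that of Section 4.3 when $d=2$ and $\theta=1$. Lemmas 3 and 4 give $\nu_0$ and an attracting cycle. By equivariance, we may transform $\nu_0$ so that the cycle passes through $(I,\dots,I)$.

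Each $R_a$ is the expectation of a smooth function of $P$ and of the direction $x/\|x\|$, which ranges over a compact sphere. Weak convergence of the distribution of this direction therefore implies $C^1$ convergence of $T_\theta$ near the cycle. By persistence, item 2 holds throughout a weak neighborhood of the direction law of $\nu_0$.

Let $\nu$ be the convolution of $\nu_0$ with an isotropic Gaussian distribution, narrow enough that the direction law of $\nu$ lies in the interior of this neighborhood. The empirical distributions converge weakly to $\nu$ almost surely. This proves item 2.

For $n>p_1\cdots p_d$, the samples are almost surely in general position. The unconstrained Tyler objective then has a unique minimizer up to scale (Tyler, 1987; Kent and Tyler, 1988). By Lemma 1 with $d=1$, its sublevel sets are compact. The same holds for its restriction $f$ to the closed set of Kronecker products, so $f$ attains its minimum.

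If there were two minimizers, $f$ would be constant on the geodesic segment between them. By analyticity of (4), it would be constant on the whole geodesic, contradicting compactness. This proves item 1. ∎
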